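# The Cost of Recognizing and Pruning Stepwise-Decomposable Influence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Poole proposed stepwise-decomposability as a graphical condition under which an influence diagram can be evaluated one decision at a time. It was later generalized to solubility. For both classes, two tasks precede evaluation: recognizing that a diagram is in the class, and pruning its non-requisite arcs. The standard methods make one graph search per decision, which can take time quadratic in the size m of the graph.

We show that stepwise-decomposable diagrams can be recognized in time O(m) and pruned to their minimal reduction in time O(m^{3/2} log² m). The second bound rests on a counting property of these diagrams: a node that serves r decisions without being an ancestor of any of them forces r(r−1)/2 arcs. We also test solubility in time O(wm), where w is the largest number of mutually unordered decisions.

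We then prove matching lower bounds, assuming the Cycle Hypothesis of fine-grained complexity. The exponent 3/2 cannot be lowered. For soluble diagrams, neither recognition nor pruning is possible in time O(m^{2−ε}), even if every decision has at most one parent.

## 1 INTRODUCTION

Zhang and Poole (1992) dropped three customary requirements on influence diagrams: regularity, no-forgetting, and having a single value node. In their place they put stepwise-decomposability, a separation condition in the moral graph. They evaluated such diagrams by repeatedly cutting off a leaf decision, and they used a sweep of the same kind to remove useless arcs into decisions. Zhang, Qi and Poole (1994) developed the theory further.

Both the condition and the sweep have since been sharpened. Nilsson and Lauritzen (2000) and Lauritzen and Nilsson (2001) introduced the larger class of *soluble* diagrams. They also defined the *minimal reduction*, which is what remains after non-requisite arcs have been deleted for as long as possible. Van Merwijk, Carey and Everitt (2022) proved that, in a soluble diagram, this reduction finds every arc from a chance node to a decision that is useless on graphical grounds.

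Let the graph have m nodes and arcs in total, and k decisions. Nilsson and Lauritzen compute the minimal reduction of a soluble diagram in time O(km). The relevance graph of Koller and Milch (2003) tests solubility in time O(km). Checking the definition of stepwise-decomposability costs the same. These are the best general bounds we know of, and each can be quadratic in m.

This paper asks how far they can be improved. Let p be the largest number of parents of a decision. Let w be the largest number of decisions no two of which are joined by a directed path, so that w = 1 means regularity. The results are as follows.

| Task | Upper bound | Time excluded for every ε > 0, under the Cycle Hypothesis |
|---|---|---|
| Test stepwise-decomposability | O(m) | |
| Prune a stepwise-decomposable diagram | O(m · min(p+1, √m) · log² m) | O(m^{3/2−ε}) |
| Test solubility | O(wm) | O(m^{2−ε}), even for p = 1 |
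| Prune a soluble diagram | O(km), already known | O(m^{2−ε}), even for p = 1 |

Under the same hypothesis, the exponents of p, w and k are also optimal. Thus the step from stepwise-decomposability to solubility raises the exponent of recognition from 1 to 2, and that of pruning from 3/2 to 2. The upper bounds are unconditional and deterministic. All the bounds concern graphical preprocessing, not numerical evaluation.

Section 2 gives the definitions. Section 3 treats recognition, Section 4 treats pruning, and Section 5 proves the lower bounds. Section 6 concludes. One proof is deferred to the appendix.

## 2 SKELETONS, SOLUBILITY AND REQUISITE ARCS

A *skeleton* G is an acyclic directed graph whose nodes are chance, decision or value nodes. Value nodes have no children. A diagram over G adds finite frames, conditional probabilities and value functions. We assume that G has a decision and is given by adjacency lists. Time is measured on a word RAM.

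Write π(x) for the parents of x, and fa(x) = π(x) ∪ {x}. Every node counts as its own ancestor and descendant, and the others are called *proper*. An(X) is the set of ancestors of X. Two nodes are *comparable* if one is an ancestor of the other. A *leaf decision* has no decision among its proper descendants.

The moral graph can have quadratically many edges, so we use a smaller substitute. The *incidence graph* Γ has a vertex x and a *family vertex* [x] for each node x. It joins [x] to every member of fa(x), and so has exactly m edges. For a set A closed under ancestors, Γ[A] is the subgraph on the vertices x and [x] with x ∈ A. Two nodes are adjacent in the moral graph of A exactly when they have a common neighbour in Γ[A].

We often use the fact that a directed path x₀ → ⋯ → x_r gives a path [x₀], x₀, [x₁], x₁, …, [x_r], x_r in Γ.

For a decision d, let K_d be the component of d in Γ − π(d). Note that [e] ∈ K_d exactly when some member of fa(e) is in K_d. Zhang and Poole's definition therefore reads as follows.

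> G is *stepwise-decomposable* if, for all decisions d and e, [e] ∈ K_d implies that e is a descendant of d.

Let U_d be the set of value nodes descending from d, and let A_d = An(U_d). Let H_d be the union of the components of Γ[A_d] − fa(d) that meet U_d.

> Decision d *relies on* another decision e if [e] ∈ H_d. G is *soluble* if reliance is acyclic. A parent y of d, or the arc y → d, is *requisite* if y has a neighbour in H_d.

These are the usual d-separation definitions, translated by the theorem of Lauritzen et al. (1990) that d-separation is separation in the moral graph of the ancestral set. Reliance says that an extra parent of e would be d-connected to U_d given fa(d). Requisiteness says that y is d-connected to U_d given fa(d) − {y}.

Directed paths from d avoid π(d). Directed paths from a non-ancestor of d avoid fa(d). Hence

$$H_d\subseteq K_d, \tag{1}$$

$$x\in A_d-\mathrm{An}(d)\ \Longrightarrow\ x,[x]\in H_d. \tag{2}$$

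By (1), a stepwise-decomposable skeleton is soluble.

Call an arc into a decision *harmless* if deleting it preserves the optimal expected value of every diagram over G. We use two published results.

- **Uniqueness** (Nilsson and Lauritzen 2000). Deleting non-requisite arcs one at a time until none remains gives a skeleton that does not depend on the order of deletion. This is the *minimal reduction*. To *prune* G is to compute it.
- **Completeness** (van Merwijk et al. 2022, Theorem 7). In a soluble skeleton, an arc from a chance node to a decision is harmless if and only if it is absent from the minimal reduction.

Zhang and Poole call an arc *removable* if it is harmless and its deletion leaves the skeleton stepwise-decomposable.

**Remark.** The 1992 paper presents its two criteria as exact, but the later refinements are strict. The skeleton d → v ← h → v′ ← d′, with h a chance node, poses two separate optimization problems. It is soluble and is not stepwise-decomposable. Next take chance roots o and h, a decision d with parent o, and value nodes with parent sets {d, h} and {o, h}. The arc o → d is removable, although it is "accompanied" in the sense of that paper.

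## 3 RECOGNITION

Fix a topological order of G. Form a forest F on the decisions by taking as the F-parent of d the last decision among its proper ancestors. One pass through G computes F. Number the decisions d₁, …, d_k in a postorder of F, so that membership in a subtree can be tested in constant time.

The subtree of d consists of descendants of d. If the decision ancestors of every decision are pairwise comparable, it contains all the decision descendants of d.

### 3.1 STEPWISE-DECOMPOSABLE SKELETONS

**Lemma 1** *Let G be stepwise-decomposable, and let d and e be distinct decisions. If e is an ancestor of d, then K_d ⊆ K_e. If they are incomparable, then K_d and K_e are disjoint.*

**Proof:** In both cases [e] ∉ K_d, so the connected set K_d avoids π(e). It is therefore contained in K_e or disjoint from it. In the first case d ∈ K_e. In the second case [d] ∉ K_e. □

In particular, the decision ancestors of a decision are pairwise comparable. Call d *good* if K_d contains [e] only for decisions e in the subtree of d. It follows that a skeleton is stepwise-decomposable if and only if all its decisions are good.

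Procedure TEST(G):

For i = 1, …, k, search Γ − π(d_i). Start from d_i and from the nodes of π(c) − π(d_i) for each F-child c of d_i. On reaching a vertex z:

1. If z has an owner in the subtree of d_i, do not expand it.
2. Else, if z has an owner, or z = [e] for a decision e ≠ d_i, reject.
3. Else make d_i the *owner* of z and proceed to its neighbours.

Accept if no round rejects.

**Theorem 1** *TEST decides stepwise-decomposability in time O(m). If it accepts, each K_d is the set of vertices whose owner is in the subtree of d.*

**Proof:** Suppose that d₁, …, d_{i−1} are good and that their sets K are as stated. Put d = d_i. For j < i, the decision d is outside the subtree of d_j. Thus K_{d_j} avoids fa(d), and is contained in K_d or disjoint from it.

For an F-child c of d, the set K_c is contained in K_d, and its outside neighbours are exactly π(c). So the search stays inside K_d. If it finishes, the sets K_c and the newly owned vertices together make up K_d, and d is good.

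Suppose instead that it rejects. If it met a vertex owned by some e outside the subtree, then [e] ∈ K_e ⊆ K_d. If it met an unowned [e], then e is outside the subtree, since the family vertices of the decisions below d are already owned. In both cases d is not good.

Each vertex is expanded at most once, and each set π(c) supplies starting points at most once. □

### 3.2 SOLUBLE SKELETONS

A node is *barren* if it has no value descendant. Barren nodes belong to no A_d, so deleting them does not affect solubility.

**Lemma 2** *A skeleton without barren nodes is soluble if and only if every decision relies only on decisions in its subtree of F. In that case each subtree contains all the decision descendants of its root.*

**Proof:** The condition clearly makes reliance acyclic. Conversely, let G be soluble. Suppose that distinct decisions d and e have a common value descendant. By (2), d relies on e unless e is an ancestor of d, and symmetrically. So d and e are comparable, and the ancestor relies on the descendant. By acyclicity, the descendant does not rely on the ancestor.

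If d relies on e, then e ∈ A_d, so the two have a common value descendant. Hence e descends from d. Any two decision ancestors of a decision also have a common value descendant, and so are comparable. Thus the subtrees of F contain all decision descendants. □

**Theorem 2** *Solubility can be decided in time O(wm). In particular, it can be decided in linear time for regular skeletons.*

**Proof:** Delete the barren nodes and compute F. If a leaf of F is not a leaf decision, reject by Lemma 2. One backward search from the parents of all decisions checks this. Otherwise the leaves of F are pairwise incomparable, so there are at most w of them. It suffices to check the condition of Lemma 2 along one leaf-to-root path in time O(m).

At the leaf, compute A and H directly. Now suppose that c has passed the check, and let d be its F-parent. Then A_c ⊆ A_d. Also d ∈ A_c and [d] ∉ H_c, so H_c avoids fa(d). Hence H_c ⊆ H_d.

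Call the vertices of Γ[A_d] outside Γ[A_c] *new*. They include U_d − U_c. By (2), the new vertices and [c] lie in H_d, and therefore so does fa(c) − fa(d). Every neighbour of H_c in Γ[A_d] is in H_c, is new, or is in fa(c). So H_d is obtained by resuming the search from the new vertices and from fa(c) − fa(d), without expanding H_c again. Check each decision family when it is first reached.

The descendant sets and the sets A_d also grow along the path, and are maintained by resumed searches. The total time for the path is O(m). □

**Remark.** Resuming a search from one decision to the next is the idea of Shachter's (1998) Decision Bayes-Ball. That algorithm takes a no-forgetting diagram, and so has no recognition problem to solve. Lemma 2 is what allows the idea to be used as a test.

For dense skeletons, matrix multiplication does better. Let ω < 2.38 be its exponent.

**Proposition 1** *The reliance relation of any skeleton with n nodes, and hence its solubility, can be computed in time n^{ω+o(1)}.*

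**Proof:** A transitive closure and a Boolean product give all the sets A_d. It remains to find the components of at most n induced subgraphs of Γ. We run Borůvka's merging procedure on all of them at once.

In each subgraph keep a partition into connected parts, initially singletons, with names of O(log n) bits. Fix a bit position and a bit value. Let X(z, j) = 1 if z belongs to subgraph j and the name of its part has that value in that position. Multiply the adjacency matrix of Γ by X, and find a witness for each nonzero entry. This takes deterministic time n^{ω+o(1)} (Alon and Naor 1996).

Distinct names differ in some bit. So O(log n) such products supply an outgoing edge for every part that is not yet a component. Merging along these edges at least halves the number of unfinished parts in each subgraph. Hence O(log n) rounds suffice. □

## 4 PRUNING STEPWISE-DECOMPOSABLE SKELETONS

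**Theorem 3** *The minimal reduction of a stepwise-decomposable skeleton can be computed in time O(mh log² m), where h = min(p+1, √m).*

The difficulty is that a chance node may have to be examined on behalf of many decisions. We split the work for each decision into two parts. Outside its ancestors, a counting argument limits the repetition. Among its ancestors, the repetition is avoided by maintaining connected components.

### 4.1 BODIES

Let c be a leaf decision with requisite parents R. The *body* G^c is obtained by deleting the proper descendants of c, deleting the arcs into c from π(c) − R, and declaring c a value node.

This is a variant of Zhang and Poole's body that keeps all the non-descendants of c. Similar replacements of a decision by a value node appear in Shachter (1999) and in Lee, Marinescu and Dechter (2021).

**Lemma 3** *Suppose that the leaf decision c relies on no decision. In the minimal reduction of G, the parents of c are R. Every other decision has the same parents there as in the minimal reduction of G^c.*

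The proof is in the appendix.

For the rest of this section, G is stepwise-decomposable and TEST has been run. Put G₁ = G, and let G_{i+1} be the body of G_i at d_i. Every G_i is a subgraph of G.

Write U_i, A_i, H_i and R_i for the sets belonging to d_i **in G_i**. Write K_i for K_{d_i} **in G**, and let B_i = An(d_i). No earlier step deletes or alters an ancestor of d_i. So B_i and Γ[B_i] are the same in G and G_i.

The decision d_i is a leaf of G_i. By (1), H_i ⊆ K_i, and K_i contains no [d_j] with j > i. Thus Lemma 3 applies at every step, and our task is to compute R₁, …, R_k.

Define the *outer set* and the *inner graph* of d_i by

$$O_i=A_i-B_i,\qquad L_i=\text{the subgraph of }\Gamma[B_i]\text{ induced by its vertices in }K_i .$$

An *entry* is a node of B_i − fa(d_i) that is a parent, in G_i, of a node of O_i.

By (2), the nodes of O_i and their family vertices lie in H_i, and they include U_i. An edge from these vertices to Γ[B_i] must join some [x] with x ∈ O_i to a parent of x. Moreover, d_i and [d_i] form a component of L_i by themselves. Consequently:

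> **(3)** H_i consists of the vertices x and [x] for x ∈ O_i, together with the components of L_i that contain an entry.

### 4.2 THE OUTER SETS

The next lemma is the source of the exponent 3/2.

**Lemma 4** *If a node belongs to r outer sets, then r − 1 ≤ p and r(r−1)/2 ≤ m.*

**Proof:** Let x ∈ O_i ∩ O_j with i < j. In G_j, some value node v descends from both x and d_j.

Since x ∉ B_i, the directed path from x to v contains no node of B_i, and in particular no parent of d_i. As x ∈ K_i, it follows that v ∈ K_i. But d_j ∉ K_i. So the directed path from d_j to v in G_j contains a parent y_j of d_i, and y_j ≠ v.

Keep i fixed and let j vary. The node y_j descends from d_j in G_j, and has a child in G_j. In every later body it is either absent or a childless value node. Hence the nodes y_j are distinct.

So if x belongs to the outer sets with indices i₁ < ⋯ < i_r, the decision with index i_s has at least r − s parents. Taking s = 1 gives the first inequality. Summing over s gives the second. □

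It follows that

$$\sum_i\ \sum_{x\in O_i}|fa(x)|=O(mh). \tag{4}$$

### 4.3 THE INNER GRAPHS

Let z be a vertex of Γ. By Theorem 1, the decisions d with z ∈ K_d are the owner of z and the decisions above it in F. The sets An(d) shrink as one moves up F. Therefore the decisions d_i with z ∈ L_i, if there are any, form a path in F that starts at the owner. Call its upper end the *top* of z.

Let I(z) be the interval of integers from the index of the owner to the index of the top. If z lies in no inner graph, let I(z) be empty. Indices increase up F, so

$$\text{for } z\in K_i:\qquad z\in L_i\iff i\in I(z). \tag{5}$$

Also, for l ≤ i the set K_l avoids π(d_i). Hence

$$\text{no parent of } d_i \text{ has an owner among } d_1,\dots,d_i. \tag{6}$$

**Lemma 5** *All the intervals I(z) can be computed in time O(m). If Λ_i is the subgraph of Γ induced by {z : i ∈ I(z)}, then L_i is a union of components of Λ_i.*

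**Proof:** Consider a search that starts from d_i and from those [y] with y ∈ π(d_i) that lie in K_i. It moves from a node x to [x], and from [x] to the parents of x outside π(d_i).

This search stays in L_i, and it reaches all of L_i. Indeed, from any node of L_i other than d_i, follow a directed path towards d_i as far as its first node in π(d_i). Reversing this path gives a sequence of permitted moves. A family vertex [x] of L_i is either a starting point or is reached from x.

Run these searches for i = k, …, 1, stamping each vertex with the first decision that reaches it. That decision is its top. A stamped vertex need not be expanded again. For if z ∈ L_i has stamp d_j with j > i, then K_i ⊆ K_j by Lemma 1. Everything reachable from z then lies in L_j and is already stamped. Membership in K_i takes constant time by Theorem 1, so the total time is O(m).

For the second assertion, L_i ⊆ Λ_i by (5). Let z ∈ Λ_i be adjacent to L_i. Then z ∈ K_i or z ∈ π(d_i). The latter is excluded by (6), so z ∈ L_i by (5). □

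We maintain these components by the standard device of dividing the time axis and undoing unions. It is related to the offline method of Eppstein (1994).

**Lemma 6** *Consider a graph on O(m) vertices, with O(m) edges and O(m) labels attached to vertices. Suppose that each edge and each attached label is present during a known interval of the times 1, …, k. One can pass through these times in order, in total time O(mh log² m), supporting the following queries at each time:*

1. *name the component of a vertex, in time O(log m);*
2. *list the distinct labels of a component that has at most h of them, in time O(h).*

**Proof:** Build a balanced binary tree over the times. Assign each edge and label to the O(log m) tree nodes whose ranges partition its interval. Traverse the tree from left to right, inserting the items of a tree node on entry and undoing the insertions on exit. At a leaf, exactly the items present at that time have been inserted.

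Represent components by union by size, without path compression. Each root keeps a sorted list of its distinct labels, or an overflow mark if there are more than h. An insertion builds a new list and saves a pointer to the old one, in time O(h + log m). There are O(m log m) insertions. □

### 4.4 THE ALGORITHM

Procedure PRUNE(G):

- Input: a stepwise-decomposable skeleton G.
- Output: the parent sets R₁, …, R_k of its minimal reduction.

Run TEST and compute the intervals I(z). Then, for i = 1, …, k:

1. Find U_i by searching forward from d_i in G_i.
2. Find O_i by searching backward from U_i, without entering B_i.
3. Put into R_i each parent of d_i that is also a parent of a node of O_i.
4. Mark the components of L_i that contain an entry. Add to R_i each parent of d_i adjacent to a marked component.
5. Form G_{i+1}.

**Proof of Theorem 3:** Correctness follows from Lemma 3 and (3).

Steps 1 and 5 cost O(m) in total, because the proper descendants visited are then deleted. Every node met in step 2 lies in K_i or π(d_i), so (5) tests its membership in B_i in constant time. By (4), steps 2 and 3 cost O(mh) in total.

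For step 4, apply Lemma 6 to the graphs Λ_i. An edge zz′ of Γ is present during I(z) ∩ I(z′), and vertices outside Λ_i are left isolated. By Lemma 5 and (4), marking the components costs O(mh log m).

At most |π(d_i)| components are marked in round i. To see this, follow a directed path from an entry towards d_i, as far as its first node y in π(d_i). The component of the entry contains [y].

It remains to find the parents adjacent to these components. For each family vertex f and each neighbour y, attach the label y to f. Make it present at those times in I(f) that precede the index of the owner of y, or throughout I(f) if y has no owner. By (6), the labels of a vertex f ∈ L_i at time i are exactly its neighbours in π(d_i).

If h = p+1, every marked component has at most h distinct labels. Listing them costs O(h|π(d_i)|) in round i, and O(mh) overall.

Otherwise h = √m. Call a node *heavy* if its degree in Γ exceeds √m. There are at most √m heavy nodes. Store only the heavy labels, and list them as before. For each remaining parent y of d_i, check whether one of its at most √m neighbours lies in a marked component. This costs O(√m log m) per arc into a decision, and O(mh log m) overall. □

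## 5 LOWER BOUNDS

In *paired reachability*, one is given an acyclic directed graph W of size M and at most M pairs (s_i, t_i) of its nodes. The question is whether some s_i has a directed path to its own t_i. One search per pair takes time O(M²).

**Hypothesis PR.** *For no ε > 0 can paired reachability be decided in time O(M^{2−ε}), even with bounded-error randomization.*

The *Cycle Hypothesis*, usually called the k-Cycle Hypothesis, is stated in Ancona et al. (2019); see also Lincoln, Vassilevska Williams and Williams (2018). It says that for every ε > 0 there is an ℓ such that directed cycles of length ℓ in graphs with M arcs cannot be detected in time O(M^{2−ε}). We take it to cover randomized algorithms.

The Cycle Hypothesis implies PR, by colour-coding (Alon, Yuster and Zwick 1995). Colour the nodes at random with the residues modulo ℓ, and keep only the arcs that increase the colour by one. Split each node of colour 0 into a source and a sink, and pair these two. The result is acyclic, and a connected pair gives an ℓ-cycle. Any fixed ℓ-cycle survives with probability at least ℓ^{−ℓ}.

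**Theorem 4** *Assume PR, and let ε > 0. No algorithm performs any of the following tasks in time O(m^{1+α−ε}).*

1. *For fixed 0 < α ≤ 1/2: prune the stepwise-decomposable skeletons with p ≤ m^α, or list their removable arcs.*
2. *For fixed 0 < α ≤ 1: prune the soluble skeletons with p = 1 and k ≤ m^α.*
3. *For fixed 0 < α ≤ 1: decide solubility of the skeletons with p = 1 and w ≤ k ≤ m^α.*

*Part 1 holds even for regular skeletons, with several value nodes, in which each decision observes all earlier decisions and their parents.*

**Proof:** Take an instance of paired reachability. By adding a sink with an arc from every node, we may assume that W is connected. Split the pairs into O(M^{1−α}) groups of at most M^α/2 pairs each.

For a group (s₁, t₁), …, (s_g, t_g), make the nodes of W chance nodes. For each i, add a chance root o_i, a decision e_i and a value node v_i, with arcs o_i → s_i and e_i → v_i. Complete the skeleton in one of three ways.

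*Construction 1.* Add the arcs t_i → v_i, and put

$$\pi(e_i)=\{o_1,\dots,o_i,\ e_1,\dots,e_{i-1}\}.$$

Then fa(e_j) ⊆ π(e_i) for j < i, so the skeleton is stepwise-decomposable. This remains true if one arc o_i → e_i is deleted. The size is M + O(g²) = O(M), and p = 2g − 1.

Apply Lemma 3 to e_g, …, e₁ in turn. Suppose that, when e_i is reached, its only value descendant is v_i. Then H consists of v_i and the ancestors of t_i outside π(e_i), together with their family vertices. The requisite parents are therefore the o_j with j ≤ i that are ancestors of t_i. These are roots, so the value node replacing e_i descends from no decision. The supposition thus holds at the next step too.

Hence o_i → e_i belongs to the minimal reduction exactly when s_i reaches t_i. By the completeness theorem, it is removable exactly when s_i does not reach t_i.

*Construction 2.* Add the arcs t_i → v_i, and put π(e_i) = {o_i}. No other decision is an ancestor of v_i, so the skeleton is soluble. As in Construction 1, the arc o_i → e_i survives exactly when s_i reaches t_i.

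*Construction 3.* For each i, add a parentless decision f_i, a chance node x_i, and the arcs

$$f_i\to x_i,\qquad t_i\to x_i,\qquad x_i\to e_i,\qquad o_i\to v_i .$$

The only value descendant of e_i or f_i is v_i, and these are the only decisions in An(v_i). By (2), f_i relies on e_i. So the skeleton is insoluble exactly when some e_i relies on f_i.

If s_i does not reach t_i, then s_i ∉ An(v_i). In that case H_{e_i} = {v_i, [v_i], o_i, [o_i]}, and e_i relies on nothing. If s_i reaches t_i, then Γ[An(v_i)] contains a path

$$v_i,\ [v_i],\ o_i,\ [s_i],\ s_i,\ \dots,\ t_i,\ [x_i],\ f_i,\ [f_i].$$

It avoids the nodes x_i and e_i, so e_i relies on f_i.

In each construction M ≤ m = O(M), the stated parameter bounds hold, and the skeleton is built in time O(M). One call to the supposed algorithm settles a group. All the groups together take time

$$O\big(M^{1-\alpha}\,(M+M^{1+\alpha-\varepsilon})\big)=O\big(M^{2-\min(\alpha,\varepsilon)}\big).$$

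For a randomized algorithm, repeat each call O(log M) times. This contradicts PR. □

Three remarks follow.

1. Construction 2 shows that Lemma 4 fails for soluble skeletons. A node of W can lie in the outer set of every decision, although each decision has only one parent. In Construction 1 the same sharing is paid for with about g² arcs.

2. Part 1 does not conflict with the linear running time of Decision Bayes-Ball. That algorithm carries its marks from later decisions to earlier ones, and so can keep arcs that the minimal reduction drops.

3. The constructions also give consequences that do not use PR. Given a graph on N nodes, take four copies of its node set, join consecutive copies according to its edges, and pair the first and last copies of each node. Construction 3 then gives a skeleton with O(N) nodes that is insoluble exactly when the graph has a triangle. So a solubility test with a smaller exponent than that of Proposition 1 would also detect triangles with an exponent smaller than ω.

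## 6 CONCLUSIONS

Stepwise-decomposable skeletons can be recognized in linear time and pruned to their minimal reduction in time O(m^{3/2} log² m). Solubility can be tested in time O(wm), which is linear for regular skeletons.

Under PR, and hence under the Cycle Hypothesis, none of these exponents can be lowered. In particular, no linear-time sweep can find all the removable arcs of a stepwise-decomposable skeleton. Under the same assumption, both tasks require essentially quadratic time for soluble skeletons. Zhang and Poole's condition, though less general than solubility, thus keeps a polynomial advantage in both recognition and pruning.

## Appendix: Proof of Lemma 3

**Step 1.** Let G′ be obtained from G by deleting some arcs into other decisions, and some arcs into c from π(c) − R. We show that H_c is unchanged.

The set U_c is unchanged, since c is a leaf decision. No decision has its family vertex in H_c. For c this holds because [c] is isolated in Γ − fa(c). For the other decisions it is the hypothesis.

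Let [x] ∈ H_c; this covers every node x ∈ H_c as well. In G, follow a directed path from x towards U_c, stopping at its first node in fa(c) ∪ U_c. The family vertices of all the nodes on this path are in H_c. So the path contains no decision, survives in G′, and ends in R ∪ U_c. Thus x still belongs to A_c, with the same family.

Hence all of H_c survives, and its outside neighbours in Γ[A_c] still lie in R ∪ {c}. So in every such G′, the requisite parents of c are R, and c relies on no decision.

**Step 2.** Take such a G′ in which π(c) = R, and let G″ be its body at c. We show that every other decision d has the same requisite parents in G′ and G″. Unmarked symbols refer to G′, while A″ and H″ are the sets of d in G″.

Suppose first that d is not an ancestor of c. Then d ∉ A_c, for otherwise (2) would make c rely on d. So U_d and U_c are disjoint, and A_d contains no descendant of c. Both U_d and Γ[A_d] are unchanged in G″.

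Now suppose that d is an ancestor of c. Then R is nonempty, so U_c is nonempty and fa(d) ⊆ An(c) ⊆ A_c. The value descendants of d in G″ are (U_d − U_c) ∪ {c}. Therefore

$$A_d=A''\cup A_c,\qquad \mathrm{An}(c)\subseteq A''.$$

By (2), c ∈ H_d, and so H″ ⊆ H_d. A parent that is requisite in G″ is thus requisite in G′.

Conversely, let y be requisite for d in G′. Take a path in Γ[A_d] from y to U_d with no other vertex in fa(d). By (2), H_c contains U_c and every vertex of Γ[A_d] outside Γ[A″]. So if the path misses H_c, it already shows that y is requisite in G″.

Otherwise note that y ∉ H_c, because [d] ∉ H_c. Let z be the vertex just before the path first enters H_c. The part of the path up to z lies in Γ[A″]. There are two cases.

- If z lies in Γ[A_c], then z ∈ fa(c). Either z = c, or we continue through [c] to c. The node c is a value descendant of d in G″.
- If z lies outside Γ[A_c], then z = [x] for some x ∈ A_d − A_c, because A_c is closed under parents. A directed path from x to U_d stays outside A_c. It therefore lies in A″, avoids fa(d), and ends in U_d − U_c. We continue along it.

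In both cases y is requisite in G″.

**Step 3.** Starting from G, delete the arcs into c from π(c) − R one at a time. Each is non-requisite when deleted, by Step 1. Then perform a sequence of deletions that takes G^c to its minimal reduction. Each is a deletion of a non-requisite arc in the full skeleton too, by Step 2. At the end, Steps 1 and 2 show that no non-requisite arc remains. By uniqueness, the result is the minimal reduction of G. □
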